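# Deterministic Design of Constant-Modulus Toeplitz Matrices That Asymptotically Meet the Welch Bound at Every Fixed Aspect Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $m\times n$ Toeplitz matrix has only $m+n-1$ free entries, so one might expect its coherence to stay above the Welch bound. We show that, over the complex numbers, this loss vanishes asymptotically. For every fixed aspect ratio $n/m>1$, we construct constant-modulus Toeplitz matrices whose coherence is $1+o(1)$ times the Welch bound. The construction takes deterministic polynomial time and needs only $\lceil\log m\rceil$ equally spaced phases. It combines quadratic Weyl sums with a cyclotomic packing of the lags. Real matrices behave differently: if $n/m$ is a fixed odd integer larger than one, every real Toeplitz matrix with equal column norms misses the Welch bound by a constant factor.**

***Index Terms*—Coherence, compressed sensing, partial correlation, Toeplitz matrix, Welch bound, Weyl sum.**

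## I. Introduction

In compressed sensing [1], [2], a vector $\mathbf x\in\mathbb C^n$ with at most $k$ nonzero entries is to be recovered from $m<n$ linear measurements $\mathbf y=\mathbf\Phi\mathbf x$. Deterministic measurement matrices are usually assessed by their coherence
$$\mu(\mathbf\Phi)=\max_{l\ne l'}\frac{|\langle\boldsymbol\phi_l,\boldsymbol\phi_{l'}\rangle|}{\|\boldsymbol\phi_l\|_2\|\boldsymbol\phi_{l'}\|_2},$$
where the $\boldsymbol\phi_l$ are the columns of $\mathbf\Phi$. For unit-norm columns, the restricted isometry constant obeys $\delta_k\le(k-1)\mu$. Basis pursuit and orthogonal matching pursuit both succeed when $k<(1+1/\mu)/2$ [3]. Every matrix satisfies the Welch bound [4]
$$\mu(\mathbf\Phi)\ge\mu_W:=\sqrt{\frac{n-m}{m(n-1)}}.\tag{1}$$

Dolatabadi and Amini [5] designed constant-modulus Toeplitz matrices that come within a factor $O(\sqrt{\log n})$ of (1) at a fixed aspect ratio. They regarded the gap as a reasonable price for the Toeplitz structure. This paper determines the true price.

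### A. Application

Suppose that a pilot sequence $\phi$ is sent through a channel with $n$ taps, few of which are nonzero. A burst of $m+n-1$ pilot symbols yields $m$ received samples that do not involve the unknown data. After normalization, the matrix taking the taps to these samples is
$$\Phi_{i,l}=\frac1{\sqrt m}\,\phi(i-l),\qquad 0\le i<m,\quad 0\le l<n.\tag{2}$$
Transmitters favor symbols of constant modulus from a small alphabet, such as the $q$th roots of unity.

The inner products of the columns of (2) are correlations of $\phi$ over a sliding window of length $m$. Near equality in (1) forces almost all of them to have nearly the same modulus. Thus about $n^2$ quantities must be controlled with $O(n)$ phases.

### B. Related Works

Random Toeplitz and partial circulant matrices are analyzed in [6], [7]. Deterministic designs with cubic phases appear in [8] and [5]. The logarithm in [5] can be removed by the sharp estimate for incomplete Gauss sums [9], which gives $\mu=O(\sqrt n/m)$. Related bounds are known for partial correlations [10], aperiodic correlations of polyphase sets [11], and binary sidelobes [12]. These estimates do not give the constant in (1).

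Without the Toeplitz constraint, equiangular tight frames attain (1) [13], [14]. Selecting rows of a circulant chirp matrix by a difference set reproduces the frames of [13], but such rows are not consecutive, apart from trivial cases. We know of no earlier Toeplitz family with $\mu/\mu_W\to1$ at any fixed aspect ratio larger than one. Guarantees that go beyond coherence, as in [15], are a separate subject.

### C. Contributions

Theorem 3 shows that $\mu/\mu_W\to1$ is attainable in (2) with $q$th roots of unity whenever $n/m\to\gamma\in(1,\infty)$ and $q/\sqrt{\log m}\to\infty$. In this regime, the Toeplitz structure, the constant modulus and the quantization are simultaneously free to leading order. Theorem 4 shows that the corresponding statement for $\pm1$ pilots is false when $n/m$ is an odd integer. For periodic $\pm1$ pilots with small periodic autocorrelation, it can hold only if $\gamma$ or $\gamma/(\gamma-1)$ is an even integer.

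Our pilot is built from interleaved trains of chirps. When two trains cross in frequency, they contribute a geometric progression to the correlation. A sum of a fixed number of consecutive terms of this progression has the same modulus wherever the window lies. We arrange that each lag receives at most one progression. Progressions with large sums are given small amplitudes and many lags, and those with small sums are given large amplitudes and few lags.

Several ingredients are borrowed. Interleaved tones and quadratic phases go back to [16], [17], and the cyclotomic packing to Wilson [18]. Correcting a smoothed chirp to constant modulus comes from the theory of flat polynomials [19]–[21]. The greedy rounding follows Spencer [22]; see [23] for its use with autocorrelations. The parity inequality in Section IV is a standard one for the cut polytope [24].

### D. Outline

Section II collects the tools. Section III gives the construction, Section IV treats real matrices, and Section V lists the limitations.

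## II. Mathematical Preliminaries

Write $e(t)=\exp(\mathrm j2\pi t)$. For $f$ on $\mathbb Z_N$, put $\hat f(\xi)=\sum_xf(x)e(-\xi x/N)$. Constants in $O(\cdot)$ are absolute in Sections II and III.

If $Q$ is odd, $\alpha$ and $\beta$ are integers, and $\gcd(\alpha,Q)=1$, then
$$\Big|\sum_{x\bmod Q}e\big((\alpha x^2+\beta x)/Q\big)\Big|=\sqrt Q.\tag{3}$$
For real $\alpha\ne0$ and a real interval $I$, the Fresnel integral satisfies
$$\int_Ie\big(\alpha(y-y_*)^2/2\big)\,dy=\frac{e(\operatorname{sgn}(\alpha)/8)}{\sqrt{|\alpha|}}\,\mathbf 1[y_*\in I]+E.\tag{4}$$
The second derivative test gives $|E|\le5|\alpha|^{-1/2}$. The first derivative test gives $E=O(1/(|\alpha|d))$, where $d$ is the distance from $y_*$ to the endpoints of $I$. If $I=\mathbb R$, then $E=0$.

**Theorem 1** (van der Corput [25, Lemma 8.8]). *Let $\psi$ and $g$ be smooth on $[a,b]$, with $\psi$ real, $|\psi'|\le1-\delta$ and $\psi''\ne0$. Then*
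$$\sum_{a<y<b}g(y)e(\psi(y))=\int_a^bg\,e(\psi)+O\Big(\frac{|g(b)|+\int_a^b|g'|}{\delta}\Big).$$

**Lemma 1.** *Let $\psi$ be a real quadratic polynomial with $\psi''=\alpha\neq0$ and $\psi'(y_*)=0$. Let $g$ be smooth and compactly supported, with $|\psi'|\le1-\delta$ on its support. For every interval $I$ and real $y_0$,*
$$\sum_{y\in I\cap(y_0+\mathbb Z)}g(y)e(\psi(y))=g(y_*)\int_Ie(\psi)+O\Big(\frac{\|g'\|_1}{\delta}+\frac{\|g''\|_1}{|\alpha|}\Big).$$

*Proof.* Theorem 1, applied within the convex hull of the support, replaces the sum by $\int_Ig\,e(\psi)$. Translate so that $y_*=0$. Then $g(y)-g(0)=yg_1(y)$, where $g_1(y)=\int_0^1g'(ty)\,dt$. Both $\sup|g_1|$ and $\|g_1'\|_1$ are at most $\|g''\|_1$. Since $y\,e(\psi)=(e(\psi))'/(\mathrm j2\pi\alpha)$, integration by parts finishes the proof. □

**Theorem 2** (Wilson [18]). *Let $J\equiv1\pmod D$ be a prime with $J>D^{p(p-1)}$, and let $H$ be the subgroup of index $D$ in $\mathbb F_J^*$. Assign any coset of $H$ to each pair $0\le u<u'<p$. Then there are $z_0,\dots,z_{p-1}\in\mathbb F_J$ such that every $z_{u'}-z_u$ lies in its assigned coset.*

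We also use two facts about primes [25]. By Linnik's theorem, the least prime congruent to $1$ modulo $M$ is $M^{O(1)}$. By the prime number theorem with its classical error term, $[M,M+M/\log M]$ contains $(1+o(1))M/\log^2M$ primes.

## III. Main Result

**Theorem 3.** *Let $m$ be sufficiently large, let $m<n\le m(\log m)^{1/6}$, and let $q\ge3$. There is a sequence $\phi$ of $q$th roots of unity for which the matrix (2) satisfies*
$$\mu(\mathbf\Phi)\le\mu_W+O\bigg(\frac{\sqrt n}{m}\Big(\frac1{(\log m)^{1/12}}+\frac{\sqrt{\log m}}q\Big)\bigg).\tag{5}$$
*It can be computed deterministically in time polynomial in $m$ and $q$.*

We first reduce the problem to a sequence that is only approximately unimodular. We then construct its periodic factors, and finally attach the chirps.

### A. Rounding

For $f$ on $\mathbb Z_N$ and an interval $I$ of at most $N$ integers, define
$$A_I(f,\tau)=\sum_{x\in I}f(x+\tau)\overline{f(x)},\qquad A_I^\circ(f,\tau)=A_I(f,\tau)-\frac{|I|}NA_{\mathbb Z_N}(f,\tau).$$

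**Lemma 2.** *Let $N$ be large and $q\ge3$. Suppose that*
$$\max|f|\le1,\qquad \sum_x|f(x)|^2\ge N-N^{0.8},\qquad \max|\hat f|\le\sqrt N+N^{0.3}.\tag{6}$$
*In deterministic time polynomial in $N$ and $q$, one can find a sequence $\phi$ of $q$th roots of unity on $\mathbb Z_N$ such that, for all $I$ and all $\tau\not\equiv0\pmod N$,*
$$|A_I(\phi,\tau)|\le|A_I^\circ(f,\tau)|+O\big(N^{0.47}+\sqrt{N\log N}/q\big).$$

*Proof.* Divide $f$ by $1+N^{-0.2}$, which does not increase $|A_I^\circ|$. Then $\sigma_\xi^2:=1-|\hat f(\xi)|^2/N$ lies in $[0,1]$, and Parseval's identity gives $\sum\sigma_\xi^2=O(N^{0.8})$.

*Step 1: filling the spectrum.* For independent uniform signs $\varepsilon_\xi$, put
$$g(x)=N^{-1/2}\sum_\xi\varepsilon_\xi\sigma_\xi e(\xi x/N).$$
For $\tau\not\equiv0$ we have $\mathbb E\,g(x+\tau)\overline{g(x)}=-A_{\mathbb Z_N}(f,\tau)/N$. Hence $A_I(f+g,\tau)$ is a quadratic polynomial in the signs with mean $A_I^\circ(f,\tau)$.

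Restricting $f$ to an interval increases $\max|\hat f|$ by at most a factor $O(\log N)$. The coefficient of $\varepsilon_\xi$ is therefore $O(\sigma_\xi\log N)$. The squared moduli of the quadratic coefficients add up to at most
$$\sum_{\xi,\xi'}\sigma_\xi^2\,\Big|\frac1N\sum_{x\in I}e\big((\xi-\xi')x/N\big)\Big|^2\le\sum_\xi\sigma_\xi^2.$$
So $A_I(f+g,\tau)$ has standard deviation $O(N^{0.4}\log N)$. Each $g(x)$ has standard deviation $O(N^{-0.1})$.

For polynomials of degree at most two in random signs, the $L^{200}$ norm is at most a constant times the $L^2$ norm [26, Thm. 9.21]. There are at most $N^3$ pairs $(I,\tau)$ modulo $N$. Markov's inequality and a union bound therefore give signs for which
$$\max|g|\le N^{-0.08},\qquad|A_I(f+g,\tau)-A_I^\circ(f,\tau)|\le N^{0.42}$$
for all these pairs. Only $400$-wise independence was used, so the signs can be found by searching an explicit sample space of polynomial size [27].

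*Step 2: quantization.* Put
$$F=\frac{\cos(\pi/q)}{1+N^{-0.08}}\,(f+g).$$
Each $F(x)$ lies in the convex hull of the $q$th roots of unity. The numbers $V_x=1-|F(x)|^2$ add up to at most $V:=C(N^{0.92}+N/q^2)$, for an absolute constant $C\ge1$.

Replace the entries of $F$ by roots of unity one at a time. Let $Y$ range over the real and imaginary parts of the accumulated changes in the $A_I(\cdot,\tau)$, $\tau\not\equiv0$. Put $t=\sqrt{(\log N)/V}\le1/4$, and at each step choose the root that minimizes $\sum_Y\cosh(tY)$.

To analyze a step, consider a random root with mean $F(x)$. Since $\tau\not\equiv0$, each $Y$ is real-affine in this entry. Its increment has mean zero, modulus at most $4$, and second moment at most $4V_x$. As $\exp(s)\le1+s+s^2$ for $|s|\le1$, the expected potential grows by a factor of at most $\exp(4t^2V_x)$. The minimizing root does no worse.

At the end, $\cosh(tY)\le2N^3\exp(4t^2V)$, so $|Y|=O(\sqrt{V\log N})$ for every $Y$. This proves the bound. All computations tolerate errors of size $N^{-O(1)}$. □

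### B. Packing the Lags

**Lemma 3.** *Let $p$ be a sufficiently large prime. Let $w_h=w_{-h}$, $h\in\mathbb Z_p\setminus\{0\}$, be positive integers with sum $S\le p^2$. One can construct:*

- *positive integers $K$ and $P$ with $p\mid P$;*
- *distinct, pairwise coprime, odd positive integers $\rho_0,\dots,\rho_{p-1}$;*
- *for each cell $[\kappa/K,(\kappa+1)/K)$ of $[0,1)$, a multiplier $a_\kappa\in\{1,\dots,p-1\}$ and functions $v_{0,\kappa},\dots,v_{p-1,\kappa}$ on $\mathbb Z_P$.*

*The integers and the running time are at most $\exp(O(p^5\log p))$. With*
$$\Delta_{uu'}=|\rho_u-\rho_{u'}|,\qquad\theta_{u,u',\kappa}(\tau)=\sum_{x\bmod P}v_{u,\kappa}(x+\tau)\overline{v_{u',\kappa}(x)},$$
*the following hold.*

*(i) $|v_{u,\kappa}|$ is the indicator of $x\equiv u\pmod p$, and $|\hat v_{u,\kappa}|=\sqrt{P/p}$ everywhere.*

*(ii) For each $\tau$, all triples $(u,u',\kappa)$ with $u\ne u'$ and $\theta_{u,u',\kappa}(\tau)\ne0$ have the same $(u,u')$. Their cells lie in one half-open interval of length $1/\Delta_{uu'}$.*

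*(iii) For $u\ne u'$ and $h\equiv a_\kappa(u-u')\pmod p$,*
$$|\theta_{u,u',\kappa}(\tau)|^2\le\big(1+O(1/p)\big)\frac{PS\,\Delta_{uu'}}{p\,w_h}.$$

*Proof.* A *link* is a triple $\lambda=(u,u',a)$ with $0\le u<u'<p$ and $1\le a<p$. Its weight is $w_\lambda=w_{a(u'-u)}$. Let $D=pS$, and let $J$ be the least prime congruent to $1$ modulo $2D^{p^2}$. The subgroup $H\subset\mathbb F_J^*$ of index $D$ has even order, so it contains $-1$.

*Cosets.* Fix $d\in\{1,\dots,(p-1)/2\}$. Exactly $p$ pairs $u<u'$ satisfy $u'-u\equiv\pm d\pmod p$, so their links have total weight $pS=D$. Distribute the $D$ cosets of $H$ among these links, giving $w_\lambda$ cosets to $\lambda$, numbered from $0$. Do this separately for every $d$.

*Bands.* Let $T=\prod_hw_h$. For every $a$ and every $0\le t<T$, Theorem 2 provides a tuple $z^{a,t}$ with the following property: for each link $\lambda=(u,u',a)$, the difference $z^{a,t}_{u'}-z^{a,t}_u$ lies in the coset of $\lambda$ numbered $t\bmod w_\lambda$. Divide $[0,1)$ into
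$$B=(p-1)T|H|=\frac{(p-1)T(J-1)}{pS}\tag{7}$$
equal half-open *bands*, indexed by the triples $(a,t,\eta)$ with $\eta\in H$. Give such a band the multiplier $a$ and the offsets $z_u=\eta z_u^{a,t}$. For a link $\lambda=(u,u',a)$, each element of its cosets then equals $z_{u'}-z_u$ in exactly $T/w_\lambda$ bands with multiplier $a$.

*Rates.* Set $X=B\cdot p!$, $\rho_u=1+uX$ and $K=X\cdot p!$. The $\rho_u$ are odd. A prime dividing two of them would divide $(u'-u)X$, hence $X$, which is impossible. Also $B\mid\Delta_{uu'}$ and $\Delta_{uu'}\mid K$.

*Labels.* For a link $\lambda=(u,u',a)$, divide $[0,1)$ into $\Delta_{uu'}$ equal half-open *blocks*. Each cell lies in one block, and each block lies in one band. Group the blocks with multiplier $a$ by the value of $z_{u'}-z_u$. Every group has
$$M_\lambda=\frac{\Delta_{uu'}}B\cdot\frac T{w_\lambda}\ge p!$$
blocks. Label them $0,\dots,M_\lambda-1$.

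There are fewer than $p^3$ links, and $\log M_\lambda\ge p$. We can therefore choose distinct primes $Q_\lambda\ne J$ with
$$M_\lambda\le Q_\lambda\le(1+1/p)M_\lambda.\tag{8}$$
Put $P=pJ\prod_\lambda Q_\lambda$. The numbers $J$, $K$, $\rho_u$ and $Q_\lambda$ are $\exp(O(p^2\log p))$. This gives the size bound, and exhaustive search gives the time bound.

*The functions.* A cell $\kappa$ inherits its multiplier $a_\kappa$ and its offsets $z_u$ from its band. For every link $\lambda$ with third entry $a_\kappa$, it inherits a label $s_\lambda$ from its block. Define
$$v_{u,\kappa}(x)=\mathbf 1[x\equiv u\ (\mathrm{mod}\ p)]\;e\Big(\frac{(x-z_u)^2}J\Big)\prod_\lambda e\Big(\frac{F_\lambda(x)}{Q_\lambda}\Big),$$
where, for $\lambda=(u_1,u_2,a)$,
$$F_\lambda(x)=\begin{cases}(u_1+1)(x-s_\lambda)^2&\text{if }u=u_2\text{ and }a=a_\kappa,\\(u+1)x^2&\text{otherwise.}\end{cases}$$
Property (i) follows from (3) and the Chinese remainder theorem.

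Now let $u\ne u'$, and let $\lambda$ be the link formed by $\{u,u'\}$ and $a_\kappa$. The sum $\theta_{u,u',\kappa}(\tau)$ factors over the primes dividing $P$. Modulo $J$ and modulo $Q_\lambda$, the quadratic terms cancel. Modulo every other $Q_{\lambda'}$ they do not, and (3) applies. Hence the sum vanishes unless
$$\tau\equiv u-u'\ (\mathrm{mod}\ p),\quad\tau\equiv z_u-z_{u'}\ (\mathrm{mod}\ J),\quad\tau\equiv\operatorname{sgn}(u-u')\,s_\lambda\ (\mathrm{mod}\ Q_\lambda).\tag{9}$$
In that case its squared modulus is $JQ_\lambda P/p$. Substituting (7) and (8) proves (iii).

For (ii), the first congruence in (9) determines $d$. The coset of $\tau$ modulo $J$ then determines $\lambda$, because $-1\in H$. Since $p$ is odd, the first congruence also fixes the order of $u$ and $u'$. The second congruence now determines the group of blocks, and the third determines the block. □

### C. Proof of Theorem 3

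*Parameters.* Choose a prime $p$ between $(\log m)^{1/6}$ and $2(\log m)^{1/6}$. Let $b=\lfloor pm/n\rfloor$, so that $1\le b<p$. For $h\not\equiv0\pmod p$, put
$$D_h=\Big|\sum_{i=0}^{b-1}e(ih/p)\Big|,\qquad w_h=(\lceil D_h\rceil+10)^2.$$
Parseval's identity gives $\sum_{h\ne0}D_h^2=b(p-b)$, and therefore
$$\sqrt S\le\sqrt{b(p-b)}+11\sqrt p\le p.\tag{10}$$
Apply Lemma 3. Since $p^5\log p=o(\log m)$, the numbers $P$, $K$ and $\rho_u$ are all $m^{o(1)}$. Set
$$L=\lceil m/(bP)\rceil,\qquad\ell=PL,\qquad N=p\ell.$$
Then
$$m\le b\ell<m+bP,\qquad n\le N\le3n.\tag{11}$$
Below, $\mathcal E$ denotes any quantity of modulus at most $m^{1/4+o(1)}$. A sum of $m^{o(1)}$ such quantities is again of this form.

*The sequence.* Let $\delta=m^{-1/4}$. For each cell, choose a smooth $W_\kappa:\mathbb R\to[0,1]$ that vanishes outside the cell and within $\delta$ of its endpoints. Let it equal $1$ on the part of the cell at distance at least $2\delta$ from the endpoints, and use a fixed rescaled profile for the two transitions. Define
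$$f_{u,\kappa}(x)=v_{u,\kappa}(x)\sum_{i\in\mathbb Z}c_i\,W_\kappa(\omega_i)\,e\Big(\frac{L\omega_i^2}{2\rho_u}\Big),\qquad f=\sum_{u,\kappa}f_{u,\kappa},\tag{12}$$
where
$$\omega_i=\frac{\rho_ux}\ell-i,\qquad c_i=e\Big(\frac{i^2}{\rho_u}+\frac{a_\kappa ui}{p\rho_u}\Big).$$
We call the $i$th term a *pulse*. In the variable $y=x/P$, its chirp phase has derivative $\omega_i$. Replacing $i$ by $i+\rho_u$ gives
$$f_{u,\kappa}(x+\ell)=e(a_\kappa u/p)f_{u,\kappa}(x).\tag{13}$$
Thus $f$ has period $N$. Only $m^{o(1)}$ pulses meet any period.

*Step 1: $f$ satisfies (6).* At most one pulse is nonzero at each integer $x$, so $|f|\le1$. Equality holds unless $\rho_ux/\ell$, with $u=x\bmod p$, is within $2\delta$ of a multiple of $1/K$. This excludes at most $m^{3/4+o(1)}$ points per period.

For the spectrum, write $\xi=\xi_1pL+r$ with $0\le r<pL$, and put $\nu=r/(pL)$. Then $\xi x/N=\xi_1x/P+\nu y$. The sum defining $\hat f_{u,\kappa}(\xi)$ unfolds into sums over all $x\in\mathbb Z$ of the pulses with $0\le i<p\rho_u$.

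Split each of these sums into classes modulo $P$. Apply Lemma 1 with $g=W_\kappa(\omega_i)$ and $\psi=L\omega_i^2/(2\rho_u)-\nu y$. Here $|\psi'|=|\omega_i-\nu|\le1-\delta$ on the support, $\|g'\|_1=O(1)$, and $\|g''\|_1=O(\rho_u/(\delta L))$. The stationary point has $\omega_i=\nu$. By (4),
$$\hat f_{u,\kappa}(\xi)=\hat v_{u,\kappa}(\xi_1)W_\kappa(\nu)\sqrt{\frac L{\rho_u}}\;e\Big(\frac18-\frac{L\nu^2}{2\rho_u}\Big)\sum_{i=0}^{p\rho_u-1}e\Big(\frac{i^2}{\rho_u}+\frac{(a_\kappa u-r)i}{p\rho_u}\Big)+\mathcal E.$$
The last sum vanishes unless $a_\kappa u\equiv r\pmod p$. In that case its modulus is $p\sqrt{\rho_u}$ by (3), so the main term has modulus $\sqrt N\,W_\kappa(\nu)$. At most one $\kappa$ has $W_\kappa(\nu)\ne0$, and it determines $u$. Hence $|\hat f(\xi)|\le\sqrt N+m^{1/4+o(1)}$, and (6) holds.

*Step 2: the correlations.* We claim that, for every $\tau$ and every interval $I$ of $b\ell$ integers,
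$$|A_I^\circ(f,\tau)|\le\big(1+O(1/p)\big)\sqrt{\ell S/p}+m^{1/4+o(1)}.\tag{14}$$
Expand $A_I^\circ$ into the contributions of the products $f_{u,\kappa}(x+\tau)\overline{f_{u',\kappa'}(x)}$. Write $\rho=\rho_u$ and $\rho'=\rho_{u'}$. For a pair of pulses $i,i'$, put
$$\omega=\frac{\rho y}L+\frac{\rho\tau}\ell-i,\qquad\omega'=\frac{\rho'y}L-i'.$$
On each class of $x$ modulo $P$, their product is a constant of modulus at most one times $g(y)e(\psi(y))$, where
$$g=W_\kappa(\omega)W_{\kappa'}(\omega'),\qquad\psi=\frac{L\omega^2}{2\rho}-\frac{L\omega'^2}{2\rho'},\qquad\psi'=\omega-\omega'.$$
We have $\|g'\|_1=O(1)$ and $\|g''\|_1\le m^{o(1)}/(\delta L)$. Moreover $|\psi'|\le1-2\delta$ on the support of $g$. So when $u\ne u'$, Lemma 1 applies with $\alpha=(\rho-\rho')/L$ and error $\mathcal E$. We keep only the $m^{o(1)}$ pairs of pulses for which $g$ is not identically zero on the relevant real interval. There are three cases.

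(a) Suppose that $\kappa\ne\kappa'$. If $u\ne u'$, then $\omega=\omega'$ at $y_*$, so $g(y_*)=0$. If $u=u'$, then $\psi'$ is constant, with $2\delta\le|\psi'|\le1-2\delta$, and partial summation bounds the sum by $O(1/\delta)$. In both situations, the sums over $I$ and over a period are $\mathcal E$.

(b) Suppose that $\kappa=\kappa'$ and $u=u'$. By (13) the product has period $\ell$. Since $\ell$ divides $|I|$, its contribution to $A_I^\circ$ is exactly zero.

(c) Suppose that $\kappa=\kappa'$ and $u\ne u'$, and put $h=a_\kappa(u-u')$. A shift by $\ell$ multiplies the product by $e(h/p)\ne1$, so its sum over a period vanishes. Let $I'$ be the half-open real interval of length $bL$ that corresponds to $I$. After summing over the classes modulo $P$, the pair $i,i'$ contributes
$$\theta_{u,u',\kappa}(\tau)\;c_i\overline{c'_{i'}}\;W_\kappa(\omega_*)^2\int_{I'}e(\psi)+\mathcal E.\tag{15}$$
Here $c'$ denotes the coefficients belonging to $u'$, and
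$$\omega_*=\frac{\rho'i-\rho i'-\rho\rho'\tau/\ell}{\rho-\rho'}\tag{16}$$
is the common value of $\omega$ and $\omega'$ at $y_*$.

It remains to add the main terms in (15). By Lemma 3(ii), the nonzero ones all have the same $(u,u')$. Their values $\omega_*$ lie in a half-open interval of length $1/\Delta$, where $\Delta=\Delta_{uu'}$. By (16), these values differ by multiples of $1/\Delta$. They are therefore equal, and only one cell $\kappa$ occurs.

Since $\rho$ and $\rho'$ are coprime, (16) now determines $(i,i')$ up to integer multiples of $(\rho,\rho')$. Adding $(\rho,\rho')$ moves $y_*$ by $L$, leaves $\psi(y_*)$ unchanged, and multiplies $c_i\overline{c'_{i'}}$ by $e(h/p)$.

Exactly $b$ consecutive points of this progression lie in $I'$. The corresponding main terms in (4) add up to modulus $D_h\sqrt{L/\Delta}$. At most two points are closer than $L/2$ to an endpoint of $I'$, and each has $|E|\le5\sqrt{L/\Delta}$. All other retained points have $E=O(1)$. Consequently,
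$$|A_I^\circ(f,\tau)|\le|\theta_{u,u',\kappa}(\tau)|\sqrt{L/\Delta}\,(D_h+10)+m^{1/4+o(1)}.$$
Since $D_h+10\le\sqrt{w_h}$, Lemma 3(iii) gives (14).

*Step 3: the matrix.* By (11) and the choice of $b$,
$$\frac{\ell\,b(p-b)}p\le(m+bP)\Big(1-\frac mn+\frac1p\Big)\le m^2\mu_W^2+O(n/p).$$
Together with (10) and $\ell\le3n/p$, this turns (14) into
$$|A_I^\circ(f,\tau)|\le m\mu_W+O\big(\sqrt{n/p}\big).$$

Apply Lemma 2 to $f$, and use the resulting $\phi$ in (2). The inner product of two distinct columns is $A_I(\phi,\tau)/m$, with $|I|=m$ and $0<|\tau|<n\le N$. Extending $I$ to length $b\ell$ changes $A_I$ by less than $bP=m^{o(1)}$. This proves (5). The running time follows from Lemmas 2 and 3 and the explicit formula (12). □

Writing $\gamma=n/m$, we can restate (5) as
$$\frac{\mu(\mathbf\Phi)}{\mu_W}\le1+O\bigg(\frac\gamma{\sqrt{\gamma-1}}\Big(\frac1{(\log m)^{1/12}}+\frac{\sqrt{\log m}}q\Big)\bigg).$$
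In particular, the alphabet of size $3n$ in [5] can be replaced by one of size $\lceil\log m\rceil$, and $n$ need not be prime.

**Corollary 1.** *Let $m\to\infty$ with $n/m\to\gamma\in(1,\infty)$ and $q/\sqrt{\log m}\to\infty$. The least coherence of an $m\times n$ Toeplitz matrix of $q$th roots of unity is*
$$(1+o(1))\sqrt{\frac{\gamma-1}{\gamma m}}.$$
*With the matrices of Theorem 3, basis pursuit and orthogonal matching pursuit recover every $k$-sparse vector from noiseless data for $k\le(\frac12-o(1))\sqrt{\gamma m/(\gamma-1)}$.*

## IV. Real-Valued Matrices

**Theorem 4.** *(a) Let $n=rm$ with $r\ge3$ odd. Every real $m\times n$ Toeplitz matrix with equal nonzero column norms satisfies*
$$\mu^2\ge\frac n{m(m+n-1)}.$$
*For fixed $r$, this gives $\liminf\mu^2/\mu_W^2\ge r^2/(r^2-1)$ as $m\to\infty$.*

*(b) Let $m\to\infty$ and $n/m\to\gamma\in(1,\infty)$, where neither $\gamma$ nor $\gamma/(\gamma-1)$ is an even integer. Let $\phi$ in (2) be a $\pm1$ sequence of period $n$, with periodic autocorrelation $R$. Assume that $\gamma<2$ or that $\sum_{\tau\ne0}R(\tau)^2=o(n^2)$. Then $\liminf\mu/\mu_W>1$.*

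*Proof.* If $r$ is odd and $g_1,\dots,g_r\in[-W,W]$, then
$$\sum_sg_s^2-\Big(\sum_sg_s\Big)^2\le(r-1)W^2.\tag{17}$$
Indeed, the left side is affine in each variable, so it is maximized when every $g_s=\pm W$. There the sum has modulus at least $W$.

(a) Normalize the columns and reverse their order, so that the $(i,l)$ entry depends only on $i+l$. Let $G$ and $G'$ be the Gram matrices of the columns and of the rows. Cutting each row into $r$ pieces gives
$$G'_{i,i'}=\sum_{s=0}^{r-1}G_{i+sm,\,i'+sm}.$$
In particular $G'_{i,i}=r$. Since $G$ and $G'$ have the same Frobenius norm,
$$\sum_{l\ne l'}G_{l,l'}^2-\sum_{i\ne i'}(G'_{i,i'})^2=n(r-1).$$
The off-diagonal entries of $G'$ use $m(m-1)$ disjoint groups of $r$ off-diagonal entries of $G$. Apply (17) to each group, and bound the remaining squares by $\mu^2$. We obtain
$$n(r-1)\le\big(n(n-1)-m(m-1)\big)\mu^2=(n-m)(n+m-1)\mu^2,$$
which is the claim.

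(b) For weights $c$ on $\mathbb Z_n$, let $G_c(l,l')=\sum_ic_i\phi(i+l)\phi(i+l')$. Expanding the square shows that the mean of $G_c^2$ over $l\ne l'$ is
$$\frac{n^2\sum c_i^2-n(\sum c_i)^2+\sum_{i\ne i'}c_ic_{i'}R(i-i')^2}{n(n-1)}.\tag{18}$$
Let $\|t\|$ denote the distance to the nearest integer, and put $U(t)=\|t\|(1-\|t\|)$.

First suppose that $\sum_{\tau\ne0}R(\tau)^2=o(n^2)$. Let $c_i$ count how often an interval of length $d=O(n)$ covers the residue $i$. Then (18) equals $nU(d/n)+o(n)$.

Put $\beta=\|1/\gamma\|$. By assumption, $1/\beta=\max\{\gamma,\gamma/(\gamma-1)\}$ is not an even integer. Hence some odd $r\ge3$ has $|r-1/\beta|<1$. This gives $\|r/\gamma\|<\beta$, so $U(r/\gamma)<U(1/\gamma)$.

Apply (17), with $W=m\mu$, to the correlations over $r$ consecutive windows of length $m$. Averaging over $l\ne l'$ gives
$$(r-1)m^2\mu^2\ge rnU(1/\gamma)-nU(r/\gamma)-o(n).$$
Since $m^2\mu_W^2=nU(1/\gamma)+o(n)$, the conclusion follows.

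Finally, let $\gamma<2$ and suppose that $\mu/\mu_W\to1$ along a subsequence. For a window of length $m$, the first two terms of (18) contribute exactly $m^2\mu_W^2$. Hence
$$\sum_{0<\tau<m}(m-\tau)R(\tau)^2=o(n^3).$$
Every $\tau\le n/2$ has weight at least $m-n/2$, which is a positive proportion of $n$. As $R(\tau)=R(n-\tau)$, we get $\sum_{\tau\ne0}R(\tau)^2=o(n^2)$ along the subsequence. This contradicts the case already proved. □

For $r=3$, the loss in part (a) is caused by the Toeplitz structure. The real Steiner frames of [14] with $v=2^s-1$ have $m=v(v-1)/6$ rows, $v(v+1)/2$ columns and coherence $2/(v-1)$. Keeping $3m$ of their columns gives $\mu/\mu_W\to1$. Part (b) covers Legendre sequences and maximal-length sequences used with a cyclic prefix.

## V. Conclusion

At every fixed aspect ratio larger than one, constant-modulus complex Toeplitz matrices attain the Welch bound asymptotically. They can be constructed deterministically over an alphabet of logarithmic size. Real Toeplitz matrices with equal column norms cannot do so at odd integer aspect ratios.

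The construction applies only to extremely large $m$, so we report no simulations and do not propose it as a short pilot. We do not know whether the Welch bound remains attainable when $n/m$ grows like a power of $m$, or with a fixed alphabet. For the exceptional ratios in Theorem 4(b), the binary case also remains open.
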